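# Exact convergence rates for processes that always climb back: TCP and exponential functionals of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Markov process on the half-line that grows at unit speed and is multiplied by $e^{-\xi}$, where $\xi$ is any non-deterministic Lévy process drifting to $+\infty$. For $1<p<\infty$, we compute its exact exponential rate of convergence in operator norm on $L^p$ of the invariant law. For the TCP process with constant jump rate, we also find the whole spectrum, an equivalent of the norm in long time and, for $p=2$, its leading behaviour in short time.

**Contents.** 1. Introduction: a sawtooth process. 2. Exact computation of the rate. 3. From the rate to the norm. 4. From long times to short times. 5. Examples. 6. Appendix.

## 1 Introduction: a sawtooth process

Let $(P_t)_{t\ge0}$ be a Markov semigroup with invariant probability $\mu$, and write $\mu$ also for the projection onto constants. Throughout, $1<p<\infty$ and $1/p+1/q=1$. We study the operator norm $\|P_t-\mu\|_p$ on $L^p(\mu)$ and its rate
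$$\lambda_p:=-\lim_{t\to\infty}\frac1t\log\|P_t-\mu\|_p .$$
For $p=2$, this norm is the maximal correlation between times $0$ and $t$ of the stationary process. Under reversibility it equals $e^{-\lambda_2t}$, and any rate valid for a dense set of functions, such as a coupling provides, is a lower bound for $\lambda_2$. Both facts fail in general.

Miclo and Monmarché [MM] computed the $L^2$ norm for a particle making U-turns on a circle, by splitting the space into orthogonal invariant planes. They asked whether something similar could be done for the TCP process with constant jump rate,
$$\mathcal Lf(x)=f'(x)+l\,(f(rx)-f(x)),\qquad x\ge0,\quad l>0,\quad 0<r<1. \tag{1}$$
This operator has polynomial eigenfunctions, with eigenvalues $-l(1-r^n)$, and they span a dense subspace. One therefore expects $\lambda_2=l(1-r)$. We shall see that this is false for $r<1/2$.

We treat a much larger family. Let $\xi$ be a non-deterministic real Lévy process with $\xi_t\to+\infty$ almost surely, and set
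$$M_t=e^{-\xi_t},\qquad A_t=\int_0^tM_s\,ds,\qquad X_t=M_t\Big(X_0+\int_0^tM_s^{-1}ds\Big).$$
Then $X$ is the generalized Ornstein–Uhlenbeck process of [CPY] with unit additive drift. Its semigroup is
$$P_tf(x)=\mathbb E f(A_t+M_tx).$$
Its invariant law $\mu$ is that of the exponential functional $I=A_\infty$, which is finite precisely when $\xi$ drifts to $+\infty$ [BY]. Model (1) corresponds to $\log(1/r)$ times a Poisson process of rate $l$. Put
$$\phi(s)=-\log\mathbb EM_1^s,\qquad \theta=\sup\{s\ge0:\phi(s)\ge0\},\qquad F(x)=\mu((x,\infty)).$$
The function $\phi$ is concave, and it is positive on $(0,\theta)$. We have $\theta=\infty$ exactly when $\xi$ is a subordinator.

Besides the eigenvalues, two mechanisms limit the convergence. The first is the return from a heavy tail. When $\theta<\infty$, introduce the Matuszewska index
$$\alpha=\sup\Big\{s\ge0:\ \sup_{m,x\ge1}\frac{m^sF(mx)}{F(x)}<\infty\Big\}\in[0,\theta]$$
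and set
$$\kappa_p^{\rm tail}=\min\{\phi(\alpha/p),\ \phi(\theta/p)\}.$$
For subordinators, set $\kappa_p^{\rm tail}=\infty$. Under Cramér's condition ($0<\theta<\infty$, $\phi(\theta)=0$ and $\mathbb E|\xi_1|M_1^\theta<\infty$), one has $F(x)\asymp x^{-\theta}$ [Gr, Go]. Then $\alpha=\theta$ and $\kappa_p^{\rm tail}=\phi(\theta/p)$.

The second mechanism is the absence of jumps. Let $\sigma$ be the Gaussian coefficient of $\xi$, $\Pi$ its Lévy measure and $\Lambda=\Pi(\mathbb R)$. We say that $\xi$ is *piecewise linear* if $\sigma=0$ and $\Lambda<\infty$. In that case $\xi_t$ is $bt$ plus a compound Poisson process, and $\dot X=1-bX$ between jumps. Set
$$\kappa_p^{\rm flow}=\begin{cases}\Lambda/q&\text{if $\xi$ is piecewise linear, $b\ge0$, and all jumps have the same sign,}\\ \Lambda-\min(b,\Lambda)/p&\text{if $\xi$ is piecewise linear, $b>0$, and jumps of both signs occur,}\\ \infty&\text{otherwise.}\end{cases}$$

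---

**Theorem 1.** *Let $\xi$ be a non-deterministic Lévy process drifting to $+\infty$, let $1<p<\infty$, and put $\kappa_p=\min(\kappa_p^{\rm tail},\kappa_p^{\rm flow})$. For every $t>0$:*

- *The essential spectral radius of $P_t$ on $L^p(\mu)$ is $e^{-t\kappa_p}$.*
- *The spectral values of larger modulus are exactly the numbers $e^{-t\phi(n)}$ with $n\ge0$ an integer, $np<\theta$ and $\phi(n)<\kappa_p$. Their generalized eigenfunctions are polynomials.*

*Consequently*
$$\lambda_p=\min(\phi(1),\kappa_p)\quad\text{if }p<\theta,\qquad\qquad\lambda_p=\kappa_p\quad\text{if }p\ge\theta .$$

---

In particular, convergence is exponential in one $L^p$, or equivalently in all of them, if and only if $\xi$ is a subordinator or $\alpha>0$.

For (1) we can go beyond the rate. Rescaling space and time, take $l=1$. Then $I=\sum_{k\ge0}r^kE_k$, with independent standard exponential variables $E_k$. Let $\rho$ be its density, and set
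$$c_r=\prod_{k\ge1}\frac1{1-r^k},\qquad v_p=\big(\mathbb E|I-\mathbb EI|^p\big)^{1/p},\qquad h(x)=\frac{r\rho(rx)}{\rho(x)},$$
$$\Theta_r=\inf\big\{\mu(f'^2):\ f\in H^1_{\rm loc}(0,\infty),\ f(r\,\cdot)=f,\ \mathrm{Var}_\mu f=1\big\}.$$

---

**Theorem 2.** *For the TCP process with $l=1$ and for $1<p<\infty$, the spectrum of $\mathcal L$ on $L^p(\mu)$ is*
$$\{z:\ \Re z\le-1/q\}\ \cup\ \{-(1-r^n):\ n\ge0\},$$
*and every $z$ with $\Re z<-1/q$ is an eigenvalue. As $t\to\infty$:*

- *If $r>1/p$, then $\ \|P_t-\mu\|_p\sim r\,v_p\,\|h-1\|_q\ e^{-(1-r)t}$.*
- *If $r=1/p$, then $\ \|P_t-\mu\|_p\sim r^2v_p\,(c_rt)^{1/q}\ e^{-t/q}$.*
- *If $r<1/p$, then $\ \|P_t-\mu\|_p\sim C_{r,p}\ e^{-t/q}$ for some $C_{r,p}\in[1,\infty)$.*

*Moreover $0<\Theta_r<\infty$ and, as $t\to0$,*
$$\|P_t-\mu\|_2=1-\frac{(1-r)^2}{24r^2}\,\Theta_r\,t^3+o(t^3).$$

---

The factor $r=1/2$ of the actual protocol is thus critical in $L^2$. Since $v_2^2=1/(1-r^2)$, in that case
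$$\|P_t-\mu\|_2\sim\sqrt{c_{1/2}\,t/12}\ e^{-t/2},\qquad c_{1/2}=3.4627\ldots$$
It was remarked in [MM] that $\mathcal L$ is unbounded although its spectrum seemed to consist of a bounded sequence. The half-plane removes this oddity. Theorem 2 answers their question at both ends of the time axis. We do not obtain a closed formula at intermediate times.

Exponential convergence of (1) was known in Wasserstein and total variation distances [PR, CMP, BCGMZ] and in weighted $L^1$ spaces [MS]. Monmarché [Mo] proved decay of the variance, with a Sobolev norm of the initial datum on the right-hand side. The $L^2$ entropy method of [CCM] needs a jump kernel bounded below, whereas the Dirichlet form of (1) vanishes whenever $f(r\,\cdot)=f$. The general criteria of [EL] determine relaxation times up to constants.

For general $\xi$, ergodicity in total variation is studied in [Ke]. To our knowledge, the exact $L^2$ rate was available for Brownian $\xi$, where $X$ is reversible [Wo], but not for the family as a whole. The spectral theory of [PS2] concerns different semigroups attached to exponential functionals.

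Several ideas below are borrowed. Interpolation between $L^1$ and $L^\infty$ for Markov operators goes back to [Ro]. Wu [Wu] relates essential spectral radii to behaviour on small sets. Differentiation is used to identify polynomial eigenfunctions in [MPP]. Much finer information on the density of $I$ than ours is available under additional hypotheses [PS1], but we need bounds for every $\xi$ and prove them directly.

Theorem 1 is proved in Section 2, and Theorem 2 in Sections 3 and 4. Section 5 gives examples. The estimates on $\mu$ are gathered in the appendix.

## 2 Exact computation of the rate

For a stopping time $T$, we have on $\{T<\infty\}$
$$I=A_T+M_TI', \tag{2}$$
where $I'$ has law $\mu$ and is independent of the past. The letters $c,C$ denote positive constants that may change from line to line.

Let $\|\cdot\|_e$ be the distance to the compact operators, and put $\kappa=-\lim t^{-1}\log\|P_t\|_e$ on $L^p(\mu)$. The essential spectral radius of $P_t$ is $e^{-t\kappa}$. Spectral values of larger modulus are isolated and have Riesz projections of finite rank. We first show that $\kappa=\kappa_p$.

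### Discarding unlikely paths

Fix $t>0$. For an event $E$, let
$$T_Ef(x)=\mathbb E[f(A_t+M_tx);E].$$
If $\xi$ is piecewise linear, let $N_t$ be the event that it has no jump in $[0,t]$. Otherwise let $N_t=\emptyset$. Put $S_t=T_{N_t}$.

Call a finite measure $\nu$ *admissible* if it is equivalent to $\mu$ and $\nu P_t\le C_0\nu$ for all $t$. The measure $\mu$ is admissible with $C_0=1$. A second example will be needed in Section 3.

**Lemma 3.** *Let $\nu$ be admissible.*

1. *On $L^p(\nu)$, $\|T_E\|\le C_0^{1/p}\,\mathbb P(E)^{1/q}$.*
2. *On $N_t^c$, the pair $(M_t,A_t)$ has a density $k(m,a)$ with respect to $\pi(dm)\,da$, where $\pi$ is the law of $M_t$.*
3. *If $E\subset N_t^c$ and $R<\infty$, then $\mathbf 1_{[0,R]}T_E$ is compact on $L^p(\nu)$.*

*Proof.* Hölder's inequality gives $|T_Ef|^p\le\mathbb P(E)^{p-1}P_t|f|^p$, which proves 1.

For 2, we exhibit a conditioning that fixes $M_t$ and leaves $A_t$ absolutely continuous. If $\sigma>0$, write the Brownian part on $[0,t]$ as $G\sin(\pi s/t)$ plus an independent process, with $G$ a non-degenerate Gaussian variable. Condition on everything except $G$. Then $M_t$ is fixed, and $A_t$ is a smooth function of $G$ with negative derivative.

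If $\sigma=0$, then on $N_t^c$ there is, for some rational $\eta>0$, a jump of modulus larger than $\eta$ before time $t$. Let $T_1<T_2$ be the first two times of such jumps, $j$ the size of the first, and $\xi^\eta$ the process with all such jumps removed. Condition on $T_1\le t$ and on everything except $T_1$. Then $T_1$ is uniform on $[0,T_2\wedge t]$, $M_t$ is fixed, and almost everywhere
$$\frac{\partial A_t}{\partial T_1}=(1-e^{-j})\,e^{-\xi^\eta_{T_1}}. \tag{3}$$
So $A_t$ is a bi-Lipschitz function of $T_1$.

For 3, the law of $(M_t,A_t)$ on $E$ has a density $k_E\le k$. The measure $T_E(x,\cdot)$ then has density $y\mapsto\int k_E(m,y-mx)\,\pi(dm)$. By continuity of translations in $L^1$, it depends continuously on $x$ in total variation.

Split $[0,R]$ into finitely many intervals on each of which it varies by at most $\varepsilon$. Let $H$ be the operator of $\nu$-averaging on these intervals. Then $(1-H)\mathbf 1_{[0,R]}T_E$ has norm at most $\varepsilon$ on $L^\infty(\nu)$ and at most $2C_0$ on $L^1(\nu)$. By the Riesz–Thorin theorem, $\mathbf 1_{[0,R]}T_E$ is a norm limit of operators of finite rank. ∎

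Since $\mu=\mu P_t$ and $\mathbb P(N_t)\to0$, assertion 2 shows that $\mu$ has a density, denoted $\rho$.

### Upper bounds on the essential norm

**Lemma 4.** *Let $\xi$ be a subordinator and $\nu$ an admissible measure with density $\rho_\nu$. Suppose that $\nu$ has bounded support, or that $\nu((my,\infty))=o(\rho_\nu(y))$ as $y\to\infty$ for every $m>1$. Then $P_t-S_t$ is compact on $L^p(\nu)$. This applies to $\nu=\mu$, and $\kappa\ge\kappa_p$.*

*Proof.* Bounded support is covered by Lemma 3. In the other case, take
$$E=N_t^c\cap\{1/K\le M_t\le1-1/K,\ k(M_t,A_t)\le K\}.$$
As $K\to\infty$, $\mathbb P(N_t^c\setminus E)\to0$, so $T_E\to P_t-S_t$ in norm.

Fix $K$. Because $A_t\le t$, the measure $(\mathbf 1_{(R,\infty)}\nu)T_E$ has density at most
$$K\,\nu\Big(\Big[\frac{y-t}{1-1/K},\infty\Big)\Big)\,\mathbf 1_{y>R/K}\ \le\ \varepsilon_R\,\rho_\nu(y),$$
where $\varepsilon_R\to0$ as $R\to\infty$. Jensen's inequality gives $\|\mathbf 1_{(R,\infty)}T_E\|\le\varepsilon_R^{1/p}$. Hence $T_E$ is compact, by Lemma 3.

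If $\xi$ has drift $b>0$, then $I\le1/b$. If $b=0$, the hypothesis on $\mu$ follows from Lemma 11. Finally, $\|S_t\|_p\le e^{-\Lambda t/q}$ by Lemma 3. ∎

**Lemma 5.** *If $\xi$ is not a subordinator, then again $\kappa\ge\kappa_p$.*

*Proof.* If $\alpha=0$, then $\kappa_p=0$ and there is nothing to prove. Otherwise fix $0<s_1<\alpha$ and $\theta<s_2<p\theta$. Constants in this proof do not depend on $t$ or $K$.

For $a\ge0$ and $m>0$, write $y=a+mx$ and $w(x)=\rho(x)/(m\rho(y))$. A change of variables gives
$$\int_B|f(a+mx)|^p\mu(dx)\le\|f\|_p^p\ \operatorname*{ess\,sup}_Bw. \tag{4}$$
By Lemmas 10 and 13, there is $y_0\ge1$ such that, when $x,y\ge y_0$,
$$w(x)\le C\,\frac y{mx}\,\max\{(y/x)^{s_1},(y/x)^{s_2}\}. \tag{5}$$

Take $E=N_t^c\cap\{A_t\le K,\ M_t\ge1/K\}$ and $R=K^2y_0$, with $K\ge1$. On $E$, for $(a,m)=(A_t,M_t)$ and $x>R$, we have $y_0\le mx\le y\le2mx$. Minkowski's inequality, (4) and (5) yield
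$$\|\mathbf 1_{(R,\infty)}T_E\|_p\le C\,\mathbb E\big[M_t^{s_1/p}+M_t^{s_2/p}\big].$$
Apply Lemma 3 and let $K\to\infty$:
$$\|P_t\|_e\le\|S_t\|_p+C\big(e^{-t\phi(s_1/p)}+e^{-t\phi(s_2/p)}\big). \tag{6}$$

It remains to bound $S_t$ when $\xi$ is piecewise linear. Then $S_tf(x)=e^{-\Lambda t}f(a+mx)$, with $m=e^{-bt}$ and $a=\int_0^te^{-bs}ds$. There are three cases.

- *Either $b\ge\Lambda$, or $b>0$ and the jumps have one sign.* Lemma 3 gives $\|S_t\|_p\le e^{-\Lambda t/q}=e^{-t\kappa_p^{\rm flow}}$.

- *$0<b<\Lambda$ and both signs occur.* By Lemmas 12 and 13, $\rho$ is bounded, and is bounded below on compact subsets of $(0,\infty)$. We may assume $y_0>1/b$. For $t\ge1$ we have $y\ge(1-e^{-b})/b$, so $\rho(x)\le C\rho(y)$ when $y\le y_0$. When $y>y_0$ we have $x\ge y$, and Lemma 13 gives the same bound. By (4), $\|S_t\|_p\le Ce^{-(\Lambda-b/p)t}$.

- *$b\le0$.* Here $\rho$ is bounded, $m\ge1$ and $t\le y\le m(t+x)$. Let $t\ge y_0$. For $x\ge y_0$ use (5). For $x<y_0$ use $\rho(y)\ge cy^{-1-s_2}$, which follows from Lemmas 10 and 13. Both give $w\le C(1+t)^{1+s_2}m^{s_2}$. Since $e^{-\Lambda t}m^{s_2/p}\le\mathbb EM_t^{s_2/p}$, we get $\|S_t\|_p\le C(1+t)^{(1+s_2)/p}e^{-t\phi(s_2/p)}$.

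Insert these bounds in (6), take exponential rates, and let $s_1\uparrow\alpha$ and $s_2\downarrow\theta$. ∎

### Lower bounds on the essential norm

**Lemma 6.** *In all cases, $\kappa\le\kappa_p$.*

*Proof.* Normalized indicators of sets whose measure tends to zero converge weakly to zero in $L^p(\mu)$. So if $0<\mu(B_n)\to0$ and $P_t\mathbf 1_{B_n}\ge\gamma\mathbf 1_{B_n'}$, then
$$\|P_t\|_e\ge\gamma\,\limsup_n\big(\mu(B_n')/\mu(B_n)\big)^{1/p}. \tag{7}$$

Suppose $\theta<\infty$, and let $u$ be $\alpha/p$ or $\theta/p$. We have $P_t\mathbf 1_{(mx,\infty)}\ge\mathbb P(M_t\ge m)\mathbf 1_{(x,\infty)}$. By (7) and Lemma 10,
$$\mathbb P(M_t\ge m)\le\|P_t\|_e\,m^{-u}\qquad\text{for all }m>0.$$
If $u=0$, this forces $\|P_t\|_e=1$. If $0<v<u$, integration gives
$$e^{-t\phi(v)}=\mathbb EM_t^v\le\frac u{u-v}\,\|P_t\|_e^{v/u}.$$
Thus $\kappa\le u\phi(v)/v$. Letting $v\uparrow u$ shows that $\kappa\le\kappa_p^{\rm tail}$.

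Suppose now that $\kappa_p^{\rm flow}<\infty$. If $b=0$, then $\xi$ is a subordinator, and Lemma 11 gives $F(x)/F(x+t)\to e^{\Lambda t}$. Since $P_t\mathbf 1_{(x+t,\infty)}\ge e^{-\Lambda t}\mathbf 1_{(x,\infty)}$, (7) yields $\kappa\le\Lambda/q$.

If $b>0$, let $B_\varepsilon=[1/b-\varepsilon,1/b+\varepsilon]$. Then
$$P_t\mathbf 1_{B_\varepsilon}\ge e^{-\Lambda t}\mathbf 1_{B_{\varepsilon e^{bt}}}\qquad\text{for all }t,$$
and in particular $\mu(B_\varepsilon)>0$. Assume that $\mu(B_\varepsilon)=O(\varepsilon^s)$ for some $s>0$. Then
$$\limsup_{\varepsilon\to0}\ \mu(B_{\varepsilon e^{bt}})/\mu(B_\varepsilon)\ge e^{sbt},$$
since iterating a smaller bound would contradict the assumption. By (7), $\kappa\le\Lambda-sb/p$. Lemma 12 allows any $s<\min(1,\Lambda/b)$, and any $s<\Lambda/b$ if the jumps have one sign. Hence $\kappa\le\kappa_p^{\rm flow}$. ∎

### The eigenvalues

**Lemma 7.** *Let $\nu$ be admissible and let $0<s<\theta$ satisfy $x^s\in L^p(\nu)$. Let $z$ be a spectral value of $P_t$ on $L^p(\nu)$ whose modulus exceeds both $e^{-t\phi(s)}$ and the essential spectral radius. Then its generalized eigenspace consists of polynomials of degree less than $s$, and $z=e^{-t\phi(k)}$ for an integer $0\le k<s$.*

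*Proof.* Write $s=n+\gamma$, with $n$ an integer and $0<\gamma\le1$. The space $\mathcal P_n$ of polynomials of degree at most $n$ is invariant. On it, $P_t$ is triangular with diagonal entries $e^{-t\phi(k)}$, $0\le k\le n$.

Let $f$ be smooth with compact support. For $u\ge0$,
$$(P_uf)^{(n)}(x)=\mathbb E\big[M_u^nf^{(n)}(A_u+M_ux)\big].$$
This function is $\gamma$-Hölder with constant $C_fe^{-u\phi(s)}$. So $P_uf$ differs from its Taylor polynomial at $0$ by at most $C_fe^{-u\phi(s)}x^s$, and
$$\operatorname{dist}(P_uf,\mathcal P_n)\le C_f'\,e^{-u\phi(s)}\qquad\text{in }L^p(\nu).$$

Let $Q$ be the Riesz projection at $z$. It maps $\mathcal P_n$ into itself. On the finite-dimensional quotient $\operatorname{Ran}Q/Q\mathcal P_n$, the only possible eigenvalue of $P_t$ is $z$. Yet the $j$-th iterate of the class of $Qf$ is $O(e^{-jt\phi(s)})$. This class must therefore be zero. By density of such $f$, $\operatorname{Ran}Q=Q\mathcal P_n\subset\mathcal P_n$. ∎

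*Proof of Theorem 1.* Lemmas 4–6 give the first assertion. If $\kappa_p=0$, the others follow because $P_t$ is a contraction.

Suppose $\kappa_p>0$. We have $\sup_{s<\theta/p}\phi(s)\ge\kappa_p$. This is clear when $\theta<\infty$, and for subordinators $\phi(\infty)\ge\Lambda$. By Lemma 10, $x^s\in L^p(\mu)$ for $s<\theta/p$. So Lemma 7 applies to every spectral value outside the essential disc. Conversely, triangularity makes $e^{-t\phi(n)}$ an eigenvalue whenever $np<\theta$.

The eigenvalue $1$ is algebraically simple, because $\phi>0$ on $(0,\theta)$. For $1\le n<\theta/p$ we have $\phi(n)\ge\min(\phi(1),\kappa_p)$, by concavity if $\theta<\infty$ and by monotonicity otherwise. This determines the spectral radius of $P_t-\mu$, which is $e^{-t\lambda_p}$. ∎

## 3 From the rate to the norm

We now consider (1) with $l=1$, for which $\phi(s)=1-r^s$ and $\kappa_p=1/q$. Write $Df(x)=f(rx)$. The space $C_b^1$ of bounded functions with bounded continuous derivative is dense, invariant and contained in the domain of $\mathcal L$, so it is a core.

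From $I=E_0+rI'$ we get
$$e^y\rho(y)=\mathbb E[e^{rI};\,I\le y/r]. \tag{8}$$
Thus $e^y\rho(y)$ is positive for $y>0$ and increases to $\mathbb Ee^{rI}=c_r$.

### The spectrum

For $z\in\mathbb C$, the entire function
$$u_z(x)=\sum_{n\ge0}\frac{x^n}{n!}\prod_{k=0}^{n-1}(z+1-r^k)$$
solves $\mathcal Lu_z=zu_z$. The process started at $x$ stays in $[0,x+t]$ up to time $t$, so $P_tu_z=e^{zt}u_z$ pointwise. Also,
$$u_z(x)=e^{(z+1)x}-\int_0^xe^{(z+1)(x-y)}u_z(ry)\,dy .$$
If $\Re z<-1/q$, choose $\beta$ with $\max(0,\Re z+1)<\beta<1/p$. The function $U(x)=\sup_{y\le x}e^{-\beta y}|u_z(y)|$ satisfies
$$U(x)\le1+\int_0^xe^{-\beta(1-r)y}U(y)\,dy .$$
It is bounded by Gronwall's lemma. Hence $u_z\in L^p(\mu)$, and $z$ is an eigenvalue.

Conversely, let $z$ be in the spectrum of $\mathcal L$, with $\Re z>-1/q$. Then $e^{tz}$ is in the spectrum of $P_t$, so it is positive for every $t$, by Theorem 1. Thus $z$ is real and equals some $-\phi(n)$.

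### A smaller space

Put $e_1(x)=x-1/(1-r)$, so that $\mathcal Le_1=-(1-r)e_1$. Define
$$\ell(f)=r\,\mathbb E[f(I/r)-f(I)]=r\,\mu\big((h-1)f\big),$$
and note that $\ell(e_1)=1$. For $f\in C_b^1$, invariance of $\mu$ applied to $f(\cdot/r)$ gives $\mathbb Ef'(I/r)=\ell(f)$. It follows that $\ell(\mathcal Lf)=-(1-r)\ell(f)$, and therefore
$$\ell P_t=e^{-(1-r)t}\ell. \tag{9}$$
By (8), $1+h(x)\asymp e^{(1-r)x}$ on $(0,\infty)$.

If $r>1/p$, then $1-r<1/q$ and $\ell$ is continuous on $L^p(\mu)$. The numbers $\phi(n)$ are distinct, so the eigenvalues in Theorem 1 are algebraically simple. Hence $e^{(1-r)t}(P_t-\mu)$ converges in norm to $e_1\otimes\ell:f\mapsto\ell(f)e_1$. This is the first equivalent of Theorem 2.

When $r\le1/p$, the essential spectrum is no longer negligible. We use a smaller space, on which it lies further to the left.

**Lemma 8.** *Let $r\le1/p$, $\varepsilon=(1-r)/2$ and $\nu=e^{\varepsilon x}\mu$. There is $\delta>0$ such that, for all $t\ge0$,*
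$$\big\|P_t-\mu-\mathbf 1_{\{r=1/p\}}\,e^{-t/q}\,e_1\otimes\ell\big\|_{L^p(\nu)}\le Ce^{-(1/q+\delta)t}. \tag{10}$$
*Moreover, for $f\in L^p(\mu)$, the functions $G_s(x)=e^{-s/p}f(rx+s)$ satisfy*
$$\int_0^\infty\|G_s\|_{L^p(\nu)}^p\,ds\le C\|f\|_p^p. \tag{11}$$

*Proof.* Let $P_t^*$ be the adjoint Markov operator with respect to $\mu$. By (9), $P_t^*(1+h)\le2(1+h)$. Jensen's inequality gives $P_t^*\sqrt{1+h}\le\sqrt{2(1+h)}$. Since $\sqrt{1+h}\asymp e^{\varepsilon x}$, the measure $\nu$ is admissible.

Its density is equivalent at infinity to $c_re^{-(1-\varepsilon)x}$, so Lemma 4 applies. From $\rho(x)\le e^t\rho(x+t)$ we get $\|S_t\|_{L^p(\nu)}\le e^{-\beta t}$, where $\beta=1/q+\varepsilon/p<1$.

By Lemma 7 with $s$ large, the spectrum of $P_1$ outside the disc of radius $e^{-\beta}$ consists of finitely many simple eigenvalues $e^{-(1-r^n)}$. When $r=1/p$, the form $\ell$ is continuous on $L^p(\nu)$, because $1-r<\beta$. So $e_1\otimes\ell$ is then the Riesz projection for $n=1$. This proves (10).

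The left side of (11) equals
$$\int_0^\infty|f(y)|^pe^{-y}\,\mathbb E[e^{(r+\varepsilon)I};\,I\le y/r]\,dy .$$
By (8), the expectation is at most $Ce^y\rho(y)$. For $y\le1$ this holds because $e^{\varepsilon I}$ is bounded on the event, and for $y>1$ because $r+\varepsilon<1$. ∎

### The two remaining equivalents

Decomposing at the last jump gives $P_t=S_t+\int_0^tP_uDS_{t-u}\,du$. Subtracting the mean,
$$e^{t/q}(P_t-\mu)f=e^{t/q}(1-\mu)S_tf+\int_0^te^{u/q}(P_u-\mu)G_{t-u}\,du. \tag{12}$$
The first term has norm at most $2\|f\|_p$.

*Case $r<1/p$.* By Lemma 8 and Hölder's inequality, (12) has norm at most $C\|f\|_p$. Likewise, the part $u>T$ of the integral has norm at most $Ce^{-\delta T}\|f\|_p$.

For $t>T$, set $\tilde f(x)=e^{-t/p}f(x+t)$ on $[-T,\infty)$. The rest of (12) is
$$W_T\tilde f:=(1-\mu)\tilde f+\int_0^Te^{u}(P_u-\mu)\big[\tilde f(r\cdot-u)\big]\,du,$$
and the operator $W_T$ does not depend on $t$. Furthermore,
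$$\|f\mathbf 1_{[t-T,\infty)}\|_p^p=\int_{-T}^\infty|\tilde f(x)|^p\,e^t\rho(x+t)\,dx,$$
and $e^{x+t}\rho(x+t)\to c_r$ uniformly in $x\ge-T$.

The upper and lower limits of $e^{t/q}\|P_t-\mu\|_p$ are therefore both within $Ce^{-\delta T}$ of the norm of
$$W_T:L^p([-T,\infty),c_re^{-x}dx)\to L^p(\mu).$$
As $T$ is arbitrary, they coincide. The limit is at least $1$, since a norm dominates a spectral radius.

*Case $r=1/p$.* Now Lemma 8 and (12) give
$$e^{t/q}(P_t-\mu)f=e_1\int_0^t\ell(G_s)\,ds+O(\|f\|_p).$$
Since $\ell(G_s)=re^{-rs}\,\mathbb E[f(I+s)-f(rI+s)]$, the integral equals $r\int f(y)e^{-ry}k_t(y)\,dy$, where
$$k_t(y)=\mathbb E[e^{rI};\,y-t\le I\le y]-\mathbb E[e^{r^2I};\,y-t\le rI\le y].$$
Using $rq=q-1$, the $q$-th power of the norm of this linear form on $L^p(\mu)$ is
$$r^q\int_0^\infty|k_t(y)|^q\,\big(e^y\rho(y)\big)^{1-q}\,dy. \tag{13}$$

By (8), $|k_t(y)|\le e^y\rho(y)$, so the integrand is at most $c_r$. For $y\ge t$ we have $|k_t(y)|\le Ce^{-(1-r)(y-t)}$, so this range contributes $O(1)$. When $y$ and $t-y$ both tend to infinity,
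$$k_t(y)\to\mathbb Ee^{rI}-\mathbb Ee^{r^2I}=rc_r .$$
Hence (13) is equivalent to $r^{2q}c_rt$. As $\|e_1\|_p=v_p$, this is the critical equivalent.

## 4 From long times to short times

We keep the TCP process and take $p=2$, writing $\|\cdot\|$ for the norm of $L^2(\mu)$. A cubic onset was found for other models in [GM, MM], and its coefficient in finite dimension is computed in [AAC]. In our setting a compactness argument is needed.

By (8), $\rho(rx)\le\int_0^x\rho\le xe^x\rho(x)$. So $\rho$ vanishes faster than any power at $0$, and $h(x)\to0$ as $x\to0$.

A function with $Df=f$ is a function of $\log x$ on a circle. In that variable, $\mu(f^2)$ and $\mu(f'^2)$ are integrals against positive continuous weights. Thus $\Theta_r$ is the first non-zero eigenvalue of a regular periodic Sturm–Liouville problem. In particular $0<\Theta_r<\infty$, and the infimum may be taken over smooth functions.

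The identity $-2\langle f,\mathcal Lf\rangle=\|(D-1)f\|^2$ holds on $C_b^1$ and extends to the domain of $\mathcal L$. With $f_s=P_sf$ and $g_s=(D-1)f_s$, it gives
$$\Delta(t):=1-\|P_t-\mu\|_2^2=\inf\int_0^t\|g_s\|^2ds.$$
The infimum is over centred $f$ of norm $1$, either in the domain or in $C_b^1$. We must show that
$$\Delta(t)\sim\frac{t^3}{12}\Big(\frac1r-1\Big)^2\Theta_r. \tag{14}$$

For the upper bound, take $f$ smooth, centred, of norm $1$, with $Df=f$. Then $f^{(k)}=O(x^{-k})$. Cutting off near $0$ shows that $f$ and $f'=\mathcal Lf$ belong to the domain. Uniformly in $s\le t$, in the graph norm,
$$P_s\big(f-\tfrac t2f'\big)=f+\big(s-\tfrac t2\big)f'+o(t).$$
Since $(D-1)f'=(1/r-1)f'$ and $\int_0^t(s-t/2)^2ds=t^3/12$, the upper bound in (14) follows.

**Lemma 9.** *Let $t=t_n\to0$. Let $f=f^n\in C_b^1$ be centred, of norm $1$, with $\int_0^t\|g_s\|^2ds=O(t^3)$. Along a subsequence, $f_s$ converges in $L^2_{\rm loc}(0,\infty)$, uniformly in $s\le t$, to a centred function $f_*$ of norm $1$ with $Df_*=f_*$.*

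*Proof.* Let $\|\cdot\|_K$ be the Lebesgue $L^2$ norm on a compact interval $K\subset(0,\infty)$. Each estimate below holds for every $K$.

From $\partial_sf_s=f_s'+g_s$ we get $f_s=f(\cdot+s)+\int_0^sg_u(\cdot+s-u)\,du$. Hence
$$\sup_{s\le t}\|f_s-f(\cdot+s)\|_K=O(t^2). \tag{15}$$
Insert this in the bound on $g_s$ and take $x+s$ as the space variable:
$$\int_0^t\|f(r\cdot+(1-r)s)-f\|_K^2\,ds=O(t^3).$$

Let $0\le a\le(1-r)t/2$. Comparing the integrand at $s$ and at $s+a/(1-r)$, for $s\le t/2$, gives $\|f(\cdot+a)-f\|_K=O(t)$ uniformly in $a$. Adding such increments,
$$\|f(\cdot+a)-f\|_K\le C_K(a+t),\qquad0\le a\le1.$$
The Kolmogorov–Riesz criterion provides a subsequence with a local limit $f_*$. By (15), $f_s\to f_*$ locally, uniformly in $s\le t$.

Choose $s=s_n\le t$ with $\|g_s\|\to0$. Then $Df_*=f_*$. A change of variables gives
$$\int_0^{r\delta}f_s^2\,d\mu\le\|Df_s\|^2\sup_{(0,\delta]}h,\qquad\int_R^\infty(Df_s)^2d\mu\le\|f_s\|^2\sup_{[R,\infty)}\frac1h .$$
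As $\|Df_s-f_s\|\to0$, no $L^2$ mass escapes to $0$ or to infinity. So $f_s\to f_*$ in $L^2(\mu)$. Finally, $f_s$ is centred and $\|f_s\|\to1$. ∎

For the lower bound in (14), take $t_n$ realizing $\liminf\Delta(t)/t^3$. Apply the lemma to functions within $t_n^4$ of the infimum, and set $\gamma_n(\tau,x)=g_{\tau t}(x)/t$ for $0<\tau<1$.

The squared norm of $\gamma_n$ in $L^2(d\tau\otimes\mu)$ is $t^{-3}\int_0^t\|g_s\|^2ds$. So a subsequence has a weak limit $\gamma$. In the sense of distributions on $(0,1)\times(0,\infty)$,
$$\partial_\tau\gamma_n=(D-1)(f_{\tau t}'+t\gamma_n)\longrightarrow(1/r-1)f_*' .$$
Thus $\gamma=\gamma_0(x)+(\tau-\tfrac12)(1/r-1)f_*'(x)$. In particular $f_*'\in L^2(\mu)$, and the squared norm of $\gamma$ is at least $\frac1{12}(1/r-1)^2\Theta_r$. Weak lower semicontinuity proves (14) and completes the proof of Theorem 2.

## 5 Examples

### 5.1 Three classical models

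**Cell division.** Let $n$ solve the equal mitosis equation
$$\partial_tn+\partial_xn+Bn=4B\,n(t,2x),\qquad n(t,0)=0,$$
with initial mass $1$. Then $u_t=e^{-Bt}n(t,\cdot)$ is the density of (1) with $l=2B$ and $r=1/2$. Let $N$ be the stationary density. By Theorem 2 and duality, the best constant in
$$\int\frac{(u_t-N)^2}{N}\le C(t)\int\frac{(u_0-N)^2}{N}$$
satisfies $C(t)\sim\frac16c_{1/2}\,Bt\,e^{-2Bt}$ as $t\to\infty$.

**Brownian noise.** If $\xi$ is a Brownian motion with variance $\sigma^2$ and drift $b>0$, then $\alpha=\theta=2b/\sigma^2$. Theorem 1 gives $\lambda_2=b-\sigma^2/2$ for $b>\sigma^2$, and $\lambda_2=b^2/(2\sigma^2)$ otherwise. This agrees with [Wo].

**Stochastic volatility.** The squared volatility of the COGARCH(1,1) model [KLM] is, up to scale, the case where $\xi_t$ is $bt$ minus a driftless subordinator. Under Cramér's condition, its maximal correlation decays at the exact rate
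$$\lambda_2=\min\{\phi(\min(1,\theta/2)),\ \phi(\theta/2),\ \Lambda/2\}.$$

### 5.2 Remark on couplings

The index $\alpha$ cannot be replaced by $\theta$ in general. Take $b=1$, $\sigma=0$ and
$$\Pi=\sum_{n\ge1}\varepsilon_n\delta_{-j_n},\qquad\varepsilon_n=2^{-n}e^{-2j_n},$$
with $j_n\ge n^2$ increasing. Then $\theta=2$ and $\phi(2)\ge1$.

Let $I_n$ be the exponential functional obtained by keeping only the jumps of index less than $n$. It has a moment of order greater than $2$. We can therefore choose $j_n$ inductively so that $\mathbb P(I_n>e^{j_n-n}/2)\le\varepsilon_n$.

If $T$ is the first time of a jump of index at least $n$, then $I\le I_n+M_TI'$. For $0<s<2$,
$$\mathbb EM_T^s\le\frac1{\phi(s)}\sum_{k\ge n}\varepsilon_ke^{sj_k}\le\frac{2\varepsilon_ne^{sj_n}}{\phi(s)} .$$
Markov's inequality gives $F(e^{j_n-n})\le C_s\varepsilon_ne^{sn}$. On the other hand, a jump of index $n$ before time $1$ shows that $F(e^{j_n})\ge c\,\varepsilon_n$. So $\alpha\le s$ for every such $s$, that is, $\alpha=0$.

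By Theorem 1, $\|P_t-\mu\|_2=1$ for all $t$. Yet the synchronous coupling contracts the quadratic Wasserstein distance by a factor at most $e^{-t/2}$. A similar discrepancy between total variation and $L^2$ is known for Markov chains [KM].

## 6 Appendix

**Lemma 10.** *We have $\mathbb EI^s<\infty$ for $0<s<\theta$, and $\mathbb EI^s=\infty$ for $s>\theta$. If $\theta<\infty$, then $F>0$, $\alpha\le\theta$, and:*

1. *For $s>\theta$ and $m,x\ge1$, $\ F(mx)\ge c_sm^{-s}F(x)$.*
2. *For $0\le s<\alpha$ and $m,x\ge1$, $\ F(mx)\le C_sm^{-s}F(x)$.*
3. *For every $m>0$, $\ \limsup_{x\to\infty}F(x)/F(mx)\ge\max(m^\alpha,m^\theta)$.*

*Proof.* Let $0<s<\theta$. Then $\mathbb EM_1^s<1$, and $\mathbb E\sup_{u\le1}M_u^s<\infty$ by [Sa, Theorem 25.18]. Cutting $I$ into unit time intervals gives a series whose terms have geometrically decreasing $s$-th moments. Conversely, if $\mathbb EI^s<\infty$, then (2) forces $\mathbb EM_1^s\le1$.

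Now let $\theta<\infty$, and put $G(m)=\mathbb P(\sup_tM_t>m)$, which is positive. Stopping when $M$ first exceeds $m\ge1$ gives
$$F(mx)\ge G(m)F(x),\qquad G(mm')\ge G(m)G(m').$$
By Fekete's lemma there is $\beta\ge0$ with $G(m)=m^{-\beta+o(1)}$ and $G(m)\le m^{-\beta}$. For $s<\beta$, the moments $\mathbb EM_t^s$ are then bounded in $t$. So $\beta\le\theta$, which proves 1.

Assertion 2 is the definition of $\alpha$. It makes all moments of order less than $\alpha$ finite, so $\alpha\le\theta$.

For 3, suppose first that $m>1$ and that the upper limit is less than $m^\theta$. Iteration gives $F(m^n)\ge cm^{-ns}$ for some $s<\theta$, contradicting the moment bound. Suppose next that $m<1$ and that the upper limit is less than $m^\alpha$. Iteration gives the inequality in 2 for some $s>\alpha$, contradicting the definition of $\alpha$. ∎

We use two classical identities. The first is the balance of flux across a level [CPY]. Suppose that $\int(1\wedge|j|)\,\Pi(dj)<\infty$, and let $b$ be the drift of $\xi$ with uncompensated jumps. The generator is
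$$\mathcal Lf=(1-bx)f'+\tfrac{\sigma^2}2\,x(xf')'+\int\big(f(e^{-j}x)-f(x)\big)\Pi(dj).$$
Writing $\mu(\mathcal Lf)=0$ for $f'\in C_c^\infty(0,\infty)$ gives, in distributions,
$$(1-by)\rho(y)-\tfrac{\sigma^2}2\,y\,(y\rho(y))'=J(y):=\int\big(F(y)-F(e^jy)\big)\,\Pi(dj). \tag{16}$$

The second holds for every $\xi$ and uses Lamperti's time change. Let $\tau_z$ be the time at which $A$ reaches $z$, and $Z_z=M_{\tau_z}$. Then $\{\tau_z<\infty\}=\{I>z\}$, and on this event
$$I=z+Z_zI'. \tag{17}$$

**Lemma 11.** *If $\xi$ is a driftless subordinator, then as $y\to\infty$, $F(my)/F(y)\to0$ for every $m>1$, and $\rho(y)/F(y)\to\Lambda\in(0,\infty]$.*

*Proof.* We have $F>0$, since $I\ge te^{-\xi_t}$ and $\mathbb P(\xi_t\le1)>0$ for every $t$. As $Z_z\le1$, (17) gives $F(my)\le F(y)F((m-1)y)$. By (16) we may take $\rho=J$. Then $\rho/F\le\Lambda$, and Fatou's lemma gives the limit. ∎

**Lemma 12.**

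1. *Let $0<s\le1$. Suppose that $\Lambda=\infty$, or that $\xi$ is piecewise linear with $sb<\Lambda$. Then $\mu(B)\le C|B|^s$ for all Borel sets $B$. In particular, $\rho$ is bounded when $s=1$ is allowed.*
2. *If $\xi$ is piecewise linear, with $b>0$ and jumps of one sign, then $\mathbb P(|I-1/b|\le\varepsilon)=O(\varepsilon^s)$ for every $s<\Lambda/b$.*

*Proof.* Keep the notation $\xi^\eta,T_1,T_2$ of Lemma 3. Put $\Lambda_\eta=\Pi(|j|>\eta)$ and $\psi_\eta=\log\mathbb Ee^{s\xi_1^\eta}$, and let $\eta\to0$. In the piecewise linear case, $\psi_\eta\to sb$. If $\Lambda=\infty$, then
$$\psi_\eta=\psi_1-\int_{\eta<|j|\le1}(e^{sj}-1)\,\Pi(dj)=o(\Lambda_\eta).$$
In both cases we can fix $\eta$ with $\psi_\eta^+<\Lambda_\eta$.

Condition on everything except $T_1$, which is then uniform on $[0,T_2]$. Formula (3) holds for $I$ too, so the conditional density of $I$ is at most
$$Y=\frac{\sup_{u\le T_2}e^{\xi_u^\eta}}{(1-e^{-\eta})\,T_2}.$$
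Hence $\mu(B)\le\mathbb E\min(1,Y|B|)\le|B|^s\,\mathbb EY^s$.

Summing over unit intervals gives $\mathbb E\sup_{u\le t}e^{s\xi_u^\eta}\le C(1+t)e^{t\psi_\eta^+}$. The variable $T_2$ is independent of $\xi^\eta$ and has density $\Lambda_\eta^2te^{-\Lambda_\eta t}$. So $\mathbb EY^s<\infty$, which proves 1.

For 2, the integrand in $I-1/b=\int_0^\infty(M_t-e^{-bt})\,dt$ has constant sign. Therefore
$$|I-1/b|\ge(1-e^{-\eta})\,e^{-bT_1}/b .$$
The probability in question is thus $O(\varepsilon^{\Lambda_\eta/b})$, and $\Lambda_\eta\to\Lambda$. ∎

**Lemma 13.** *Suppose $\theta<\infty$ and $\alpha>0$. There is $y_0\ge1$ such that*
$$cF(y)\le y\rho(y)\le CF(y)\qquad\text{for almost every }y\ge y_0 .$$
*If moreover $\xi$ is piecewise linear, with $b>0$ and jumps of both signs, then $\rho$ is essentially bounded below on compact subsets of $(0,\infty)$.*

*Proof.* **Upper bound.** Suppose first that $\xi$ is piecewise linear with $b>0$. By (16),
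$$(by-1)\rho(y)\le\int F(e^jy)\,\Pi(dj).$$
Applying (2) at the first jump, on the event that it occurs before time $1$, bounds the right side by $CF(e^{-b}y)$. Lemma 10 concludes.

In all other cases, $g(y)=y\rho(y)$ is bounded on bounded sets. This follows from Lemma 12, unless $\sigma>0$ and $\Lambda<\infty$. In that case (16) reads
$$\tfrac{\sigma^2}2\,yg'=(1/y-b)\,g-J,$$
with $J$ continuous and $|J|\le\Lambda$. So $g$ is $C^1$ on $(0,\infty)$. Near $0$ it is increasing wherever it exceeds $\Lambda$, so it is bounded there too.

Put $Q(\varepsilon)=\sup_y\mu((y,y+\varepsilon y])$. Formula (17) with $z=y/2$ gives
$$\mu((y,y+\varepsilon y])\le F(y/2)\,Q(2\varepsilon). \tag{18}$$
Choose $K$ with $F(K/2)\le1/4$. Using the bound on $g$ for $y\le K$ and (18) for $y>K$,
$$Q(\varepsilon)\le\max\{C\varepsilon,\ Q(2\varepsilon)/4\},\qquad\varepsilon\le1.$$
Since $Q\le1$, iteration yields $Q(\varepsilon)\le C\varepsilon$. Now (18) gives $g(y)\le CF(y/2)$, and Lemma 10 concludes again.

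**Local positivity.** Let $O$ be the open set of points near which $\rho$ is essentially bounded below by a positive constant. In the proof of Lemma 3, the conditional law of $A_t$ dominates a multiple of Lebesgue measure on some interval. So does that of $I=A_t+M_tI'$, when we also condition on $I'$. The multiple and the endpoints can be taken rational, and one of these countably many choices occurs with positive probability. Thus $O\ne\emptyset$.

The identity $\rho(y)=\mathbb E[M_t^{-1}\rho((y-A_t)/M_t)]$ shows that $O$ is stable under $x\mapsto a+mx$, whenever $m>0$ and $(a,m)$ is in the closure of the union of the supports of the pairs $(A_t,M_t)$.

We use the following result [Si]: a real Lévy process of unbounded variation, or of bounded variation with zero drift, stays in any neighbourhood of $0$ during any finite time with positive probability. Let $b_0$ be the drift of $\xi$ in the bounded variation case, and $b_0=0$ otherwise. Applied to $\xi_t-b_0t$, this result shows that $O$ is stable under the flow of $\dot x=1-b_0x$.

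If $b_0\le0$, it follows that $O$ contains a half-line. If $b_0>0$, note that $O$ is unbounded, because $\mathbb P(M_t>2)>0$ for some $t$. The flow then gives $O\supset(1/b_0,\infty)$.

Under the last hypothesis of the lemma, $O$ is also stable under $x\mapsto e^{-j}x$ for some $j>0$. Then $O=(0,\infty)$.

**Lower bound.** For $z,K\ge1$, (17) gives
$$F(2z)\le F(K)F(z)+\mathbb P(\tau_z<\infty,\ Z_z\ge z/K),$$
$$F(1)\,\mathbb P(\tau_z<\infty,\ Z_z>Kz)\le F(Kz).$$
By Lemma 10, $F(2z)\ge cF(z)$, and $F(Kz)\le CK^{-s}F(z)$ for some $s>0$. So for a large fixed $K$ and all $z\ge1$,
$$\mathbb P(\tau_z<\infty,\ z/K\le Z_z\le Kz)\ge cF(z).$$
Choose $H>1$ with $[(H-1)/K,\infty)\subset O$. For almost every $y\in[Hz,2Hz]$, (17) yields
$$\rho(y)=\mathbb E\Big[\frac1{Z_z}\,\rho\Big(\frac{y-z}{Z_z}\Big);\ \tau_z<\infty\Big]\ge c\,\frac{F(z)}z\ge c\,\frac{F(y)}y .$$
Taking $z=1,2,4,\dots$ finishes the proof. ∎
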